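\documentclass[onecolumn,a4paper]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,cite}

\newcommand*{\diff}{\mathop{}\mathopen{\mathrm{d}}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Exp}{\mathsf E}
\newcommand{\C}{\mathsf C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\lo}{\underline{\chi}}
\newcommand{\up}{\overline{\chi}}
\newtheorem{theorem}{Theorem}

\title{Scaling of the Capacity Pre-Log of Wiener Phase Noise Channels with Many Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flat channel with $K$ transmitters and $N$ receive antennas is considered. The transmitters use synchronous rectangular pulses and have independent Wiener phase noises of the same nonzero linewidth. An upper bound to the capacity pre-log is derived for every channel matrix, input law and receiver. A lower bound is derived for almost every channel matrix, with independent inputs and an integrate-and-dump receiver. With $\sqrt{\SNR}$ samples per symbol, the bounds agree within an absolute constant factor for all $K$ and $N$. For one receive antenna the pre-log is then of order $\sqrt K$, whereas it is $1$ with ideal oscillators. If $K=\lfloor N^\beta\rfloor$ and $2^{\ell-1}<\beta<2^\ell$ for an integer $\ell\ge1$, the bounds are asymptotically equal, and the pre-log per transmitter tends to $(3/4)\,2^{-\ell}$ as $N\to\infty$.
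\end{abstract}

\section{Introduction}

The phase of a free-running oscillator drifts at random, and a Wiener process is the standard description of this drift~\cite{Demir}. Transmitters at different locations do not normally share an oscillator. In an uplink or a distributed antenna array, the receiver therefore sees a sum of signals whose phases drift independently.

For one transmitter and one receive antenna, the behavior at high signal-to-noise ratio (SNR) is well studied. The symbol-rate model has capacity pre-log $1/2$~\cite{Lapidoth}. Ghozlan and Kramer~\cite{GK} showed that $\sqrt{\SNR}$ samples per symbol give at least $3/4$, in a model that neglects the filtering of the phase noise. For that model, Barletta and Kramer~\cite{BKupper} proved the upper bound $(1+\alpha)/2$ with $\SNR^\alpha$ samples per symbol, and Barletta and Rini~\cite{BR17,BR20} proved that $3/4$ cannot be exceeded. The value $3/4$ remains achievable when filtering is included~\cite{BKlower}. Oversampling also raises the pre-log of fading channels~\cite{Dorp}.

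The high-SNR capacity results that we know for several oscillators concern symbol-rate models~\cite{KDE,YS}. With $K$ noisy transmit oscillators and $N$ receive antennas, such a model has pre-log $\min(K,N)/2$ for generic gains~\cite{YS}, which is half the value for ideal oscillators. The effect of oversampling on multi-antenna phase noise channels is listed as an open problem in~\cite{GK}.

We study this problem for the waveform model of~\cite{BKupper}, extended to $K$ transmitters with synchronous rectangular pulses and equal nonzero linewidths. For almost every channel matrix, and with at least $\sqrt{\SNR}$ samples per symbol, we prove the following.
\begin{itemize}
\item For all $K$ and $N$, the pre-log is within an absolute constant factor of $K/m$, where $m$ is the least positive integer with $\binom{m+2N}{2N}\ge K$. For fixed $N$ it thus grows as $K^{1-1/(2N)}$. It is not limited by the number of receive antennas, and it can far exceed the pre-log for ideal oscillators.
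\item For $K=\lfloor N^\beta\rfloor$ and $N\to\infty$, the pre-log per transmitter converges to a staircase. It is $3/4$ for $0\le\beta\le1$, then $3/8$ for $1<\beta<2$, then $3/16$ for $2<\beta<4$, and so on.
\end{itemize}

The mechanism is as follows. The received waveform shows $N$ linear combinations of the rotated symbols. Its quadratic covariations show quadratic combinations, the covariations of these show combinations of degree up to four, and so on. Each level supplies more equations, with half the precision exponent of the level before. The main difficulty is to prove that no choice of inputs and no other processing does essentially better.

Several ideas are taken from elsewhere. The reduction to one symbol follows~\cite{BKupper}. The halving of a precision exponent is known from volatility estimation with noisy data~\cite{GJ} and from the estimation of volatility of volatility~\cite{Vetter}. Our covariation statistic has the form used by Zhou~\cite{Zhou}. Counting monomials to resolve more sources than antennas is the virtual array idea~\cite{Chevalier}. The upper bound uses adapted rotations and shifts of a Wiener process, as in~\cite{Driver}, and a Newton step with smoothing in the spirit of Nash~\cite{Nash}.

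Sec.~\ref{Sec:system} sets up the model. The upper bound is proved in Sec.~\ref{Sec:upper} and the lower bound in Sec.~\ref{Sec:lower}. They are compared in Sec.~\ref{Sec:discussion}, and Sec.~\ref{Sec:conclusion} concludes.

\emph{Notation:} We write $j=\sqrt{-1}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Order estimates for vectors and matrices are entrywise. The symbols $\nabla$, $\nabla^2$ and $\Delta$ stand for the Jacobian, the Hessian and the Laplacian with respect to the phases. Logarithms are natural. The space of real polynomials of degree at most $n$ on $\mathbb C^N=\mathbb R^{2N}$ has dimension
\begin{equation}
D(n)=\binom{n+2N}{2N}.
\end{equation}

\section{System model}\label{Sec:system}

The $N$ antennas receive
\begin{equation}\label{eq:model}
Y(t)=\sum_{k=1}^K h_k X_k(t)\,e^{j(\Theta_k(t)+\Theta_0(t))}+W(t),\qquad 0\le t\le M.
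\end{equation}
The matrix $H=[h_1,\dots,h_K]\in\mathbb C^{N\times K}$ is nonzero, fixed and known. The entries of $W$ are independent circularly symmetric white Gaussian noises of unit spectral density. The transmit phases are
\begin{equation}
\Theta_k(t)=\Theta_k(0)+\gamma B_k(t),\qquad k=1,\dots,K,
\end{equation}
with $\gamma>0$. The receive antennas share one oscillator, with phase $\Theta_0(t)=\Theta_0(0)+\gamma_0B_0(t)$ and $\gamma_0\ge0$. The $B_k$ are standard Wiener processes and the initial phases are uniform. These quantities, the noise $W$ and the input are mutually independent; in particular, there is no feedback.

\subsection{Signals}
The symbol time is $1$, and $X_k(t)=X_{k,i}$ for $i-1\le t<i$. The power constraint is
\begin{equation}\label{eq:power}
\frac1M\sum_{i=1}^M\Exp|X_{k,i}|^2\le P,\qquad k=1,\dots,K,
\end{equation}
and we identify $P$ with the SNR.

\subsection{Receivers and Capacity}
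The integrate-and-dump receiver with oversampling factor $L$ keeps the integrals of $Y$ over consecutive intervals of length $1/L$. We retain the fading that this filter causes. The value $L=\infty$ means that the whole waveform is kept. If $Y^{(L)}$ is the observation, we set
\begin{equation}
\C(P,L)=\limsup_{M\to\infty}\frac1M\sup I(X;Y^{(L)}),
\end{equation}
with the supremum over all joint laws of the symbols that satisfy~\eqref{eq:power}. The transmitters may thus cooperate, although the lower bound does not need this. We study the pre-logs
\begin{equation}
\lo(\alpha)=\liminf_{P\to\infty}\frac{\C(P,\lceil P^\alpha\rceil)}{\log P},
\qquad
\up=\limsup_{P\to\infty}\frac{\C(P,\infty)}{\log P}.
\end{equation}
Data processing gives $\lo(\alpha)\le\up$ for every $\alpha>0$.

\section{Upper bound on capacity}\label{Sec:upper}

We divide the inputs into classes whose members the receiver can hardly tell apart, and we count the classes by a recursion on the degree.

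\subsection{Reduction to One Symbol}
A receiver that is told $\Theta_0$ can remove it, so we may assume $\Theta_0=0$. Let $\mathbf Y_i$ be the waveform in the $i$th symbol interval, and let $Z_i=(X_{k,i}e^{j\Theta_k(i-1)})_{k=1}^K$. Then
\begin{equation}\label{eq:single}
\frac1M I(X;Y)=\frac1M\sum_{i=1}^M I(X;\mathbf Y_i\,|\,\mathbf Y_1^{i-1})
\stackrel{(a)}{\le}\frac1M\sum_{i=1}^M I(Z_i;\mathbf Y_i)
\stackrel{(b)}{\le} I(Z;\mathbf Y).
\end{equation}
Step $(a)$ holds because $\mathbf Y_i$ is independent of $(X,\mathbf Y_1^{i-1})$ given $Z_i$. In $(b)$, the law of $Z$ is the average of the laws of the $Z_i$, and we use concavity.

Write $Z=(r_ke^{j\varphi_k})_k$. Then $\Exp r_k^2\le P$, and $\varphi$ is uniform on $[0,2\pi)^K$ and independent of $r$. After rescaling time, the noiseless output is $\sum_kh_kr_ke^{j\theta_{t,k}}$, where
\begin{equation}\label{eq:theta}
\theta_t=\varphi+B_t,\qquad 0\le t\le\gamma^2,
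\end{equation}
and $B$ is a standard vector Wiener process with its augmented filtration.

\subsection{Coupled Inputs}\label{sub:coupled}
An \emph{observable of level $\ell$} is a pair $(\cS,p)$, where $\cS\subseteq\{1,\dots,K\}$ and $p$ is a finite vector of real polynomials on $\mathbb C^N$ of degree at most $2^\ell$. We put
\begin{equation}
p_k(r_k,\theta_k)=p(h_kr_ke^{j\theta_k}),\qquad F_r(\theta)=\sum_{k\in\cS}p_k(r_k,\theta_k).
\end{equation}
An input $(r,\varphi)=(r_k,\varphi_k)_{k\in\cS}$ is \emph{admissible} if all entries of all the functions $p_k(r_k,\cdot)$ lie in $[-1,1]$. Let $\partial p(y)$ be the derivative of $p(ye^{j\theta})$ at $\theta=0$, and let $\bar p(y)$ be the average of $p(ye^{j\theta})$ over $\theta$. Neither operation raises the degree.

Fix $a\in(0,1)$. For small $s>0$ define the weight
\begin{equation}\label{eq:omega}
\omega(t)=1+s^{-1/2}e^{-t/s},\qquad\text{so that}\qquad\int_0^{\gamma^2}\omega^2\diff t\le2\gamma^2+1.
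\end{equation}
We say that $(r',\varphi')$ is \emph{$\varepsilon$-coupled} to $(r,\varphi)$ if there is a process
\begin{equation}\label{eq:thetaprime}
\theta'_t=\varphi'+\int_0^tR\diff B+\int_0^tu\diff t',\qquad |u_t|\le a\,\omega(t),
\end{equation}
with $R$ and $u$ progressively measurable and $R_t$ orthogonal, such that with probability at least $1-a$
\begin{equation}\label{eq:coupled}
F_{r'}(\theta'_t)-F_r(\theta_t)=O(\varepsilon\,\omega(t)),\qquad
\nabla F_{r'}(\theta'_t)R_t-\nabla F_r(\theta_t)=O(\sqrt\varepsilon\,\omega(t))
\end{equation}
for all $t\le\gamma^2$. Here $\theta$ is given by~\eqref{eq:theta}.

For $x\ge1$, let $\kappa_\ell(x)$ be the infimum of the numbers $\kappa$ with the following property. For every $a\in(0,1)$ and all small $s$, the admissible inputs of every observable of level $\ell$ can be divided into $O(s^{-\kappa})$ Borel classes and a remainder, so that
\begin{itemize}
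\item any two inputs in one class are $\varepsilon$-coupled to each other, where $\varepsilon=s^x$;
\item for every $r$, the remainder has probability at most $a$ when $\varphi$ is uniform.
\end{itemize}
The implied constants and the threshold on $s$ may depend on fixed parameters such as $K,N,\gamma,\ell,x,\kappa,a$. They must not depend on $s$, on the observable or on the inputs. Since $a$ is arbitrary, it is enough to verify the property with a fixed multiple of $a$ in place of $a$.

We may always assume that $p$ has $d\le D(2^\ell)$ entries. Indeed, choose among the entries a basis of their span that has maximal volume. By Cramer's rule, every entry is a combination of these with coefficients in $[-1,1]$.

We will use the following rounding of amplitudes. The function $p_k(r_k,\cdot)$ is a trigonometric polynomial of bounded degree. Its coefficients are polynomials in $r_k$ of bounded degree, and they lie in $[-2,2]$ when $r_k$ is admissible. Given $\nu\in(0,1)$, cut $[0,\infty)$ wherever a nonconstant coefficient takes a value in $\nu\mathbb Z\cap[-3,3]$. This divides the admissible $r_k$ into $O(1/\nu)$ \emph{$\nu$-cells}. Within a cell, $p_k$ and $\partial p_k$ vary by $O(\nu)$, uniformly in $\theta_k$.

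Now put two inputs in one class if each amplitude lies in the same $\varepsilon$-cell and each phase lies in the same interval of a grid of mesh $a\varepsilon/\sqrt{Ks}$. Take $\theta'_t=\theta_t+(\varphi'-\varphi)e^{-t/s}$. Since $\varepsilon\le s$, both~\eqref{eq:thetaprime} and~\eqref{eq:coupled} hold surely, with $R=I$. There are $O(\sqrt s/\varepsilon^2)$ choices per transmitter, so
\begin{equation}\label{eq:base}
\kappa_\ell(x)\le K\left(2x-\tfrac12\right).
\end{equation}

\subsection{From Classes to Mutual Information}
Let $n\ge1$, $\kappa>\kappa_0(n)$ and $\varepsilon=s^n=1/(\sqrt P\log P)$. Take all $K$ transmitters, and let $p(y)$ list the real and imaginary parts of $y$, divided by $\sqrt{P/a}\,\max_k|h_k|$. Let $\Lambda$ be the class of $Z$, with $\Lambda=*$ if some $r_k^2$ exceeds $P/a$ or if $Z$ is in the remainder. Then $\Pr(\Lambda=*)\le(K+1)a$.

Consider two inputs in one class. On the event~\eqref{eq:coupled}, the difference between the noiseless outputs generated by $(r,\theta)$ and $(r',\theta')$ has energy $O(P\varepsilon^2)=o(1)$. The process $\int R\diff B$ is a Wiener process by L\'evy's theorem. By Girsanov's theorem, Pinsker's inequality and~\eqref{eq:omega}, the law of $\theta'$ is within $(\gamma+1)a$ of the law of $\varphi'+B$ in total variation. For large $P$, the two output laws are therefore within $\rho=(\gamma+3)a$ of each other. Take $a$ so small that $\rho<1$.

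Let $\hat Z$ be $Z$ rounded to Gaussian integers. Then
\begin{align}
I(Z;\mathbf Y)&\stackrel{(a)}{\le}I(\hat Z;\mathbf Y)+O(1)\nonumber\\
&\stackrel{(b)}{\le}\kappa\log(1/s)+I(\hat Z;\mathbf Y\,|\,\Lambda)+O(1)\nonumber\\
&\stackrel{(c)}{\le}\kappa\log(1/s)+\big((K+1)a+\rho\big)K\log P+O(1).
\end{align}
Step $(a)$ uses $I(Z;\mathbf Y|\hat Z)\le I(Z;\mathbf Y|\hat Z,B)$, which is the information through a Gaussian channel with bounded input energy. Step $(b)$ bounds the entropy of $\Lambda$ by the logarithm of its number of values.

For $(c)$, the value $\Lambda=*$ contributes at most $\Pr(\Lambda=*)K\log P+O(1)$, by the maximum entropy bound under a second moment constraint. Given any other value, $\hat Z$ takes $O(P^K)$ values, and the law of $(\hat Z,\mathbf Y)$ is within $\rho$ of a product law with the same first marginal. Write these two laws as $(1-\rho)\pi_0+\rho\pi_1$ and $(1-\rho)\pi_0+\rho\pi_2$. Under such a mixture, the entropy of $\hat Z$ given $\mathbf Y$ exceeds the weighted average of the two component entropies by an amount in $[0,\log2]$. Hence the mutual information is at most $\rho K\log P+O(1)$.

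Using~\eqref{eq:single}, and letting first $P\to\infty$ and then $a\to0$, we obtain
\begin{equation}\label{eq:chi-kappa}
\up\le\frac{\kappa_0(n)}{2n}.
\end{equation}

\subsection{Passing to the Next Level}
In this subsection and the next, we prove that there is an absolute constant $b\ge2$ such that
\begin{equation}\label{eq:recursion}
\kappa_\ell(x)\le\kappa_{\ell+1}\big((\tfrac12+b\eta)x\big)+\frac{12\,x\,D(2^\ell)}{\eta},
\qquad x\ge2,\quad 0<\eta\le\frac1{2b}.
\end{equation}
Fix an observable $(\cS,p)$ of level $\ell$ with $1\le d\le D(2^\ell)$ entries, and set
\begin{equation}
\varepsilon=s^x,\qquad\lambda=\varepsilon^{-\eta},\qquad\mu=\sqrt\varepsilon\,\lambda^{-b}.
\end{equation}
The plan is to match the covariations of $F$ within $\mu$, and then to steer the phases until $F$ itself is matched within about $\mu^2$. Steering requires a well-conditioned Jacobian, which arbitrary amplitudes do not provide. We first set aside a few transmitters to obtain one.

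\emph{1) Selection of transmitters.} Fix an admissible $r$ and put $v_k=\partial p_k(r_k,\theta_k)\in\mathbb R^d$. By Bernstein's inequality, $v_k=O(1)$. For $\cU\subseteq\cS$ let
\begin{equation}
q_\cU(\theta)=\det\Big(\varepsilon^4I+\sum_{k\in\cU}v_kv_k\tr\Big),\qquad q^*_\cU=\max_\theta q_\cU(\theta).
\end{equation}
Choose $\cT\subseteq\cS$ to minimize $q^*_\cT\lambda^{-|\cT|}$, breaking ties in a fixed order. Comparison with $\cS$ gives $\lambda^{|\cS\setminus\cT|}\le q^*_\cS/q^*_\cT=O(\varepsilon^{-4d})$. Together with comparison with the subsets of $\cT$, this gives for small $s$
\begin{equation}\label{eq:selection}
|\cS\setminus\cT|\le5d/\eta,\qquad q^*_\cT\le\lambda^2q^*_{\cT\setminus\{k,i\}}\quad\text{for all }k,i\in\cT,
\end{equation}
where $i=k$ is allowed.

Call $\theta$ \emph{good} if for each $k\in\cT$ there is an $i\in\cT$ such that $q_{\cT\setminus\{k,i\}}(\theta)\ge\tau q^*_{\cT\setminus\{k,i\}}$. The function $q_{\cT\setminus\{k,i\}}$ is a trigonometric polynomial of bounded degree that does not depend on $\theta_i$. By Appendix~\ref{app:zeros}, we can choose the constant $\tau>0$ so that, for uniform $\varphi$, the path~\eqref{eq:theta} stays good with probability at least $1-a^2$. We put into the remainder every $\varphi$ from which the path fails to stay good with probability larger than $a$. By Markov's inequality, these $\varphi$ have probability at most $a$.

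Let $\theta$ be good, let $k\in\cT$, and let $v=\partial p_k(r_k,\psi)$ for an arbitrary angle $\psi$. Take $i$ as above, and let $\Sigma$ be the matrix whose determinant is $q_{\cT\setminus\{k,i\}}(\theta)$. Then
\[
1+v\tr\Sigma^{-1}v=\frac{\det(\Sigma+vv\tr)}{\det\Sigma}\le\frac{q^*_\cT}{\tau q^*_{\cT\setminus\{k,i\}}}\le\frac{\lambda^2}{\tau}.
\]
The Cauchy--Schwarz inequality now gives, for all $\xi\in\mathbb R^d$,
\begin{equation}\label{eq:dominate}
\big(\xi\tr\partial p_k(r_k,\psi)\big)^2\le\frac{\lambda^2}\tau\Big(\varepsilon^4|\xi|^2+\sum_{i\in\cT}(\xi\tr v_i)^2\Big).
\end{equation}

\emph{2) Normalization.} Using $\varepsilon^2$-cells and a grid of angles, we round every admissible vector $\partial p_k(r_k,\psi)$, with error $O(\varepsilon^2)$, to one of $O(\varepsilon^{-4})$ points that depend only on the observable. For our fixed $r$, consider the rounded vectors for all $k\in\cT$ and all $\psi$, together with the auxiliary vectors $\varepsilon\mathbf e_1,\dots,\varepsilon\mathbf e_d$, where the $\mathbf e_i$ are the standard unit vectors. Choose $d$ of these vectors as the columns of a matrix $V$ with maximal $|\det V|$.

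By Cramer's rule, $V^{-1}$ maps all these vectors into $[-1,1]^d$. Hence $V^{-1}=O(1/\varepsilon)$ and $V^{-1}\partial p_k(r_k,\cdot)=O(1)$ for $k\in\cT$. Integration over the angle gives also $V^{-1}(p_k-\bar p_k)=O(1)$.

Let $V_1$ consist of the non-auxiliary columns of $V$, and let $E$ consist of the corresponding rows of $V^{-1}$. Define
\begin{equation}
g=E(p-\bar p),\qquad G_r(\theta)=\sum_{k\in\cT}g_k(r_k,\theta_k).
\end{equation}
By Bernstein's inequality, $g_k(r_k,\cdot)$ and its derivatives of any fixed order are $O(1)$ for $k\in\cT$. Since $V_1=O(1)$ and the other columns have norm $\varepsilon$, we have
\begin{equation}\label{eq:decompose}
F_r=\sum_{k\in\cS\setminus\cT}p_k+\sum_{k\in\cT}\bar p_k+V_1G_r+O(\varepsilon),
\end{equation}
and the Jacobian of the error term is also $O(\varepsilon)$. The second sum does not depend on $\theta$.

For each index $i$ of an entry of $g$, there are $k\in\cT$ and $\psi$ with $\partial g_k(r_k,\psi)=\mathbf e_i+O(\varepsilon)$. Taking $\xi=E\tr\xi'$ in~\eqref{eq:dominate}, we get $|\xi'|\le O(\lambda)\big(\varepsilon|\xi'|+|\nabla G_r\tr\xi'|\big)$. Since $\lambda\varepsilon\to0$, it follows that
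\begin{equation}\label{eq:conditioned}
(\nabla G_r\nabla G_r\tr)^{-1}=O(\lambda^2)\qquad\text{at every good }\theta.
\end{equation}

\emph{3) The classes.} The entries of $g$, $\partial^2g$ and $\partial g\,\partial g\tr$ form an observable of level $\ell+1$ on $\cT$. It depends on the input only through $(\cT,V)$, and its sums over $k$ are $G_r$, $\Delta G_r$ and $\nabla G_r\nabla G_r\tr$. We divide it by a constant, so that all inputs that lead to $(\cT,V)$ are admissible for it. We add its remainder, at tolerance $\mu$, to our remainder. The class of any other input is specified by
\begin{itemize}
\item the pair $(\cT,V)$, with $O(\varepsilon^{-4d})$ choices;
\item the class of $(r_k,\varphi_k)_{k\in\cS\setminus\cT}$ in the construction that gave~\eqref{eq:base}, with $O(\varepsilon^{-10d/\eta})$ choices by~\eqref{eq:selection};
\item the vector $\sum_{k\in\cT}\bar p_k$ rounded within $\varepsilon$ and the vector $G_r(\varphi)$ rounded within $\varepsilon^2$, with $O(\varepsilon^{-3d})$ choices;
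\item the class of $(r_k,\varphi_k)_{k\in\cT}$ for the new observable, at tolerance $\mu$.
\end{itemize}
Since $7d+10d/\eta\le12d/\eta$, the count agrees with~\eqref{eq:recursion}. The remainder has probability at most $2a$ for every $r$. It remains to show that two inputs in one class are $\varepsilon$-coupled.

\subsection{Improving the Coupling}
Take two such inputs, and write $G=G_r$ and $G'=G_{r'}$. Outside $\cT$ we use the coupling that gave~\eqref{eq:base}. By~\eqref{eq:decompose}, it suffices to obtain~\eqref{eq:coupled} on $\cT$ with $G$ in place of $F$. If $g$ has no entries, there is nothing to prove.

Write $f\lesssim f'$ if $|f|\le\lambda^Cf'$ for small $s$, where $C$ is an absolute constant that does not depend on $b$. This notation absorbs constants and powers of $\log(1/s)$. It is used finitely many times, and $b$ is chosen large compared with all the exponents $C$ that occur. Since $x\ge2$, we have
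\begin{equation}\label{eq:small}
\mu\le s\lambda^{-b},\qquad \mu\omega\le\mu\omega^2\le4\lambda^{-b}.
\end{equation}
In particular, anything that is $\lesssim\mu\omega^2$ tends to zero uniformly.

Let $(\theta',R,u)$ be the coupling for the new observable, and put $A=\nabla G(\theta_t)$ and $A'=\nabla G'(\theta'_t)R_t$. By~\eqref{eq:coupled} and~\eqref{eq:conditioned}, with probability at least $1-2a$ we have for all $t$
\begin{equation}\label{eq:given}
\begin{gathered}
G'(\theta')-G(\theta)\lesssim\mu\omega,\qquad
\Delta G'(\theta')-\Delta G(\theta)\lesssim\mu\omega,\qquad
A'{A'}\tr-AA\tr\lesssim\mu\omega,\\
A'-A\lesssim\sqrt\mu\,\omega,\qquad (AA\tr)^{-1}\lesssim1 .
\end{gathered}
\end{equation}

\emph{1) Rotation.} Put $\Sigma=(AA\tr)^{1/2}$ and $\Sigma'=(A'{A'}\tr)^{1/2}$. Then $\Sigma'-\Sigma\lesssim\mu\omega$. The matrices $\Sigma^{-1}A$ and $(\Sigma')^{-1}A'$ have orthonormal rows, and their difference is $\lesssim\sqrt\mu\,\omega$. The orthogonal group acts smoothly and transitively on the compact manifold of such matrices. So there is an orthogonal $Q_t$, a Borel function of $(A,A')$, such that $(\Sigma')^{-1}A'Q=\Sigma^{-1}A$ and $|Q-I|$ is at most a constant times that difference. Thus
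\begin{equation}\label{eq:Q}
Q-I\lesssim\sqrt\mu\,\omega,\qquad A'Q-A=(\Sigma'-\Sigma)\Sigma^{-1}A\lesssim\mu\omega.
\end{equation}
We set $Q=I$ whenever~\eqref{eq:given} fails.

Replacing $R$ by $RQ$ adds $U=\int R(Q-I)\diff B$ to the phases. We cancel most of $U$ with the smoothed process $\bar U$ of Appendix~\ref{app:smooth}, whose hypothesis holds by~\eqref{eq:small}. Put $\theta''=\theta'+U-\bar U$. Then $\diff\theta''=RQ\diff B+u''\diff t$ with $|u''|\le2a\omega$, and with probability $1-o(1)$
\begin{equation}\label{eq:close}
\theta''-\theta'\lesssim\mu\omega\qquad\text{for all }t.
\end{equation}

Let $\delta=G'(\theta'')-G(\theta)$ and $J=\nabla G'(\theta'')$. Up to the first time at which~\eqref{eq:given} or~\eqref{eq:close} fails, It\^o's formula gives
\begin{equation}\label{eq:delta}
\diff\delta=(JRQ-A)\diff B+Ju''\diff t+\tfrac12\big(\Delta G'(\theta'')-\Delta G(\theta)\big)\diff t.
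\end{equation}
The derivatives of $G'$ are bounded. Hence $\delta$, $JRQ-A$ and the difference of Laplacians are all $\lesssim\mu\omega$. It follows that $(JJ\tr)^{-1}\lesssim1$, so the right inverse $J^+=J\tr(JJ\tr)^{-1}$ and its first two derivatives in $\theta''$ are $\lesssim1$.

\emph{2) Newton step.} Define
\begin{equation}\label{eq:zeta}
\zeta=-J^+\delta-\tfrac12J^+\,\nabla^2G'(\theta'')[J^+\delta,J^+\delta].
\end{equation}
We freeze $\zeta$ at the stopping time just mentioned, and take $\zeta=0$ if that time is zero. Before that time $\zeta\lesssim\mu\omega$. In the Taylor expansion of $G'(\theta''+\zeta)-G(\theta)$, the terms of first and second order in $\delta$ cancel. By~\eqref{eq:small},
\begin{equation}\label{eq:residual}
G'(\theta''+\zeta)-G(\theta)\lesssim(\mu\omega)^3\lesssim\mu^2\omega.
\end{equation}

The correction $\zeta$ is not absolutely continuous, so it must be smoothed too. Regard~\eqref{eq:zeta} as a function of $(\theta'',\delta)$. Its first two derivatives in $\theta''$ are $\lesssim\mu\omega$. Its derivative in $\delta$ is $-J^+$ up to a term $\lesssim\mu\omega$, and its other second derivatives are $\lesssim1$. By It\^o's formula and~\eqref{eq:delta}, the diffusion coefficient of $\zeta$ is $\lesssim\mu\omega$, and its drift is $-J^+Ju''$ up to a term $\lesssim\mu\omega^2$. The matrix $J^+J$ is an orthogonal projection, so the drift has norm at most $3a\omega$.

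The definition of the classes gives $\delta_0=O(\varepsilon^2)$, so $\zeta_0\lesssim\varepsilon^2\le\mu^2$. Apply Appendix~\ref{app:smooth} to $\zeta-\zeta_0$. We obtain an absolutely continuous $\bar\zeta$ with $\bar\zeta_0=0$ and with derivative at most $10a\omega$ in norm, such that $\bar\zeta-\zeta\lesssim\mu^2\omega$ for all $t$ with probability $1-o(1)$.

The process $\theta''+\bar\zeta$ starts at $\varphi'$. It has the orthogonal diffusion coefficient $RQ$ and a drift of norm at most $12a\omega$. By~\eqref{eq:residual}, with probability at least $1-3a$ we have for all $t$
\begin{align}
G'(\theta''+\bar\zeta)-G(\theta)&\lesssim\mu^2\omega=\lambda^{-2b}\varepsilon\,\omega,\\
\nabla G'(\theta''+\bar\zeta)RQ-\nabla G(\theta)&\lesssim\mu\omega=\lambda^{-b}\sqrt\varepsilon\,\omega.
\end{align}
For large $b$ these are the bounds in~\eqref{eq:coupled}. With the transmitters outside $\cT$ included, the inputs are $\varepsilon$-coupled with $13a$ in place of $a$. This proves~\eqref{eq:recursion}.

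\subsection{Solving the Recursion}
Let $n=2^\ell\ge2$ and $0<\eta\le1/(8b)$. Starting from $x_0=n$, apply~\eqref{eq:recursion} at the levels $i=0,\dots,\ell-1$ with
\[
\eta_i=\eta\,(3/4)^{\ell-1-i},\qquad x_{i+1}=(\tfrac12+b\eta_i)x_i.
\]
Since $\sum_i\eta_i\le4\eta$, we have $1\le 2^{i-\ell}x_i\le e^{8b\eta}\le1+16b\eta\le3$. In particular $x_i\ge2$ for $i<\ell$, as required. For integers $n_2\ge n_1\ge1$,
\[
\frac{D(n_2)}{D(n_1)}\ge\frac{(n_2+1)(n_2+2)}{(n_1+1)(n_1+2)}\ge\frac{n_2^2}{6n_1^2},
\]
so $D(2^i)\le6\cdot4^{-(\ell-1-i)}D(n/2)$. Using~\eqref{eq:base} at level $\ell$ and summing a geometric series of ratio $2/3$, we find
\begin{equation}
\kappa_0(n)\le K\left(2x_\ell-\tfrac12\right)+\sum_{i<\ell}\frac{12x_iD(2^i)}{\eta_i}
\le\frac{3K}2+32b\eta K+\frac{1296\,D(n/2)}\eta.
\end{equation}
If $D(n/2)\le K$, we may take $\eta=\sqrt{D(n/2)/K}/(8b)$ and insert the result into~\eqref{eq:chi-kappa}. For $n=1$ we insert~\eqref{eq:base} directly. We have proved the following.

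\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, for the model of Sec.~\ref{Sec:system} and every $H$, we have $\up\le3K/4$ and
\begin{equation}\label{eq:upper}
\up\le\frac1n\left(\frac{3K}4+c\sqrt{K\,D(n/2)}\right)
\end{equation}
for every power of two $n\ge2$ with $D(n/2)\le K$.
\end{theorem}

\section{Lower bound on capacity}\label{Sec:lower}

Let $L=\lceil P^\alpha\rceil$ with $\alpha>0$, and let all symbols be independent and uniform on the disc of radius $\sqrt P$. The state
\[
Z(t)=P^{-1/2}\big(X_k(t)e^{j(\Theta_k(t)+\Theta_0(t))}\big)_{k=1}^K
\]
lies in the unit polydisc. Within a symbol it is a homogeneous Markov process, and $\Exp_z$ denotes expectation when it starts from $z$. In this section polynomials are complex-valued polynomials in the real and imaginary parts of their arguments, and estimates are uniform in $z$ and $P$.

Let $f$ be a polynomial of bounded degree, and let $\|f\|$ be its maximum modulus on the polydisc. Its first two derivatives are $O(\|f\|)$ there, so Taylor's formula gives
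\begin{equation}\label{eq:poly}
\Exp_zf(Z(t))-f(z)=O(t\|f\|),\qquad\|f(Z(t))-f(z)\|_q=O(\sqrt t\,\|f\|)
\end{equation}
for every $q<\infty$. For fixed polynomials $F$ and $G$, it also shows that the product of their increments over a time $t$ has mean $t\,\Gamma(F,G)(z)+O(t^{3/2})$, where
\begin{equation}\label{eq:Gamma}
\Gamma(F,G)=\gamma^2\sum_k\partial_kF\,\partial_kG+\gamma_0^2\Big(\sum_k\partial_kF\Big)\Big(\sum_k\partial_kG\Big)
\end{equation}
and $\partial_k$ is the derivative in the phase of $z_k$.

\subsection{Estimating Covariations}
Define the window lengths $w_0=\lceil L/\sqrt P\rceil/L$ and $w_{\ell+1}=4\lceil w_\ell^{-1/2}\rceil w_\ell$. They are multiples of $1/L$, and up to constant factors
\begin{equation}\label{eq:window}
w_\ell\asymp P^{-\min(\alpha,1/2)/2^\ell}.
\end{equation}
A polynomial $F$ on $\mathbb C^K$ is \emph{$\ell$-estimable} if, for all large $P$, there is a polynomial $\hat F$ in the samples from $[0,w_\ell]$, of degree bounded in $P$, such that
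\begin{equation}\label{eq:estimable}
\Exp_z\hat F-F(z)=O(w_\ell),\qquad\|\hat F-F(z)\|_q=O(\sqrt{w_\ell})\quad\text{for every }q<\infty.
\end{equation}
The $\ell$-estimable polynomials include the constants and are closed under sums, products and conjugation. They are also $(\ell+1)$-estimable. The entries of $Hz$ are $0$-estimable: average $Y/\sqrt P$ over the window, and note that the noise variance is $1/(Pw_0)\le w_0$.

We claim that if $F$ and $G$ are $\ell$-estimable, then $\Gamma(F,G)$ is $(\ell+1)$-estimable. Write $w=w_\ell$. For fixed noise and phase increments, the samples are affine functions of $z$. Hence $\tilde F(z)=\Exp_z\hat F$ and $\tilde G(z)=\Exp_z\hat G$ are polynomials of bounded degree, within $O(w)$ of $F$ and $G$.

Let $\hat F_i$ and $\hat G_i$ be the statistics computed on $[iw,(i+1)w]$. Let $\tilde F_i$ and $\tilde G_i$ be the values of $\tilde F$ and $\tilde G$ at $Z(iw)$. The error $\nu_i=\hat G_i-\tilde G_i$ is $O(\sqrt w)$ in every $L^q$, and it has mean zero given the history up to time $iw$. Consider
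\begin{equation}
S=\frac1w(\hat F_3-\hat F_0)(\hat G_2-\hat G_1).
\end{equation}
Then $\|S\|_q=O(1)$, and
\begin{align}
w\,\Exp_zS&\stackrel{(a)}{=}\Exp_z\big[(\tilde F_3-\tilde F_1)(\hat G_2-\hat G_1)\big]+O(w^{3/2})\nonumber\\
&\stackrel{(b)}{=}\Exp_z\big[(\tilde F_2-\tilde F_1)(\tilde G_2-\tilde G_1)\big]
+\Exp_z\big[(\tilde F_3-\tilde F_2)\nu_2\big]-\Exp_z\big[(\tilde F_2-\tilde F_1)\nu_1\big]+O(w^{3/2})\nonumber\\
&\stackrel{(c)}{=}w\,\Gamma(F,G)(z)+O(w^{3/2}).\label{eq:S}
\end{align}
In $(a)$, we replace $\hat F_3$ by $\tilde F_3$ by conditioning at time $3w$. We replace $\hat F_0$ by $\tilde F_1$ because their difference is $O(\sqrt w)$ and is determined at time $w$, when $\hat G_2-\hat G_1$ has conditional mean $O(w)$.

In $(b)$ we drop two terms by conditioning at time $2w$. The term $(\tilde F_2-\tilde F_1)\nu_2$ has mean zero, and the term $(\tilde F_3-\tilde F_2)(\tilde G_2-\tilde G_1-\nu_1)$ has mean $O(w^{3/2})$.

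For $(c)$, put $f(z)=\Exp_z[(\tilde F_1-\tilde F_0)\nu_0]$. This is again a polynomial of bounded degree, and $\|f\|=O(w)$. The two middle terms equal $\Exp_zf(Z(2w))-\Exp_zf(Z(w))$, which is $O(w^2)$ by~\eqref{eq:poly}. The first term is evaluated with~\eqref{eq:poly} and~\eqref{eq:Gamma}.

Now average $S$ over the $\lceil w^{-1/2}\rceil$ consecutive blocks of length $4w$ in $[0,w_{\ell+1}]$. The deviations from the conditional means are martingale differences, so their average is $O(w^{1/4})$ in $L^q$ by Burkholder's inequality. By~\eqref{eq:S} and~\eqref{eq:poly}, each conditional mean differs from $\Gamma(F,G)(z)$ by a variable with mean $O(w_{\ell+1})$ and $L^q$ norm $O(\sqrt{w_{\ell+1}})$. Since $w_{\ell+1}\asymp\sqrt w$, the claim follows.

\subsection{Counting Equations}
For a polynomial $p$ on $\mathbb C^N$, let $[p](z)=\sum_kp(h_kz_k)$. Suppose that $p$ and $p'$ are monomials in $y$ and its conjugate, with $\partial p=j\sigma p$ and $\partial p'=j\sigma'p'$. Then
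\begin{equation}
\Gamma([p],[p'])=-\sigma\sigma'\big(\gamma^2[pp']+\gamma_0^2[p][p']\big).
\end{equation}
So $[pp']$ is $(\ell+1)$-estimable whenever $[p]$ and $[p']$ are $\ell$-estimable and $\sigma\sigma'\ne0$. By induction, $[p]$ is $\ell$-estimable for every holomorphic $p$ of degree at most $2^\ell$. Every monomial is a holomorphic monomial times the conjugate of another. Hence, for $\ell\ge1$, the same holds for every polynomial $p$ of degree at most $2^{\ell-1}$.

Let $n=2^\ell$. We need a polynomial map $\Psi:\mathbb C^K\to\mathbb C^K$ with $\ell$-estimable entries whose real Jacobian determinant is not identically zero. It exists for almost every $H$ under either of the conditions
\begin{equation}\label{eq:conditions}
\text{(i)}\ \ K\le\binom{n+N-1}{n},\qquad\qquad\text{(ii)}\ \ n\ge4\ \text{ and }\ K\le D(n/4-1).
\end{equation}
Both cases use the following fact. On a polynomial space of dimension at least $K$, the evaluations at some $K$ points are independent. Since independence means that some polynomial minor is nonzero, it then holds for almost every choice of $K$ points.

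Under (i), choose holomorphic $p^{(k)}$, homogeneous of degree $n$, with $p^{(k)}(h_i)$ equal to $1$ for $i=k$ and to $0$ otherwise. Then $\Psi_k=[p^{(k)}]=z_k^n$ is suitable.

Under (ii), choose $z^\circ$ such that the points $y_k=h_kz^\circ_k$ have Lagrange polynomials $l_k$ of degree at most $n/4-1$. For almost every $H$ we can take $z^\circ=(1,\dots,1)$. For $N=1$ a suitable $z^\circ$ exists whenever all gains are nonzero. Put $\Psi_k=[p^{(k)}]$, where $p^{(k)}(y)=l_k(y)^2h_k^\dagger(y-y_k)$ has degree less than $n/2$. The differential of $\Psi$ at $z^\circ$ multiplies the $k$th coordinate by $|h_k|^2$, so it is invertible.

\subsection{Amplitude and Phase Rates}
Fix a transmitter $k$ and a small $a>0$, and write $w=w_\ell$. At almost every point of the polydisc, $\Psi$ is a local diffeomorphism and $z_k\ne0$. We can therefore choose finitely many disjoint closed cubes, of total probability at least $1-a$ under the uniform law, with the following property. For each cube there is a smooth, compactly supported function $\Phi$ such that
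\begin{equation}\label{eq:chart}
\Phi(\Psi(z))=\big(|z_k|,\ z_k/|z_k|\big)
\end{equation}
on a neighborhood of the cube. Choose $t_0\in(0,1)$ so that, from any point of a cube, the state stays in that neighborhood for a time $t_0$ with probability at least $1-a$. None of these choices depends on $P$.

Consider the symbol boundary at time $i$. Both $Z(i^-)$ and $Z(i^+)$ are uniform on the polydisc. Call the boundary \emph{regular} if both lie in cubes and the state stays in the neighborhood of the second cube until time $i+t_0$. This has probability at least $1-3a$. Let $\Lambda$ tell whether the boundary is regular and, if it is, name the two cubes. The entropy of $\Lambda$ is $O(1)$.

By~\eqref{eq:estimable} and Taylor's formula, $\Phi(\hat\Psi)$ estimates $\Phi(\Psi(z))$ with bias $O(w)$ and $L^2$ error $O(\sqrt w)$, for every $z$ and each of the finitely many $\Phi$. We use this in two ways.

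For the amplitude, average the first component of $\Phi(\hat\Psi)$ over the $\lfloor t_0/w\rfloor$ windows that follow time $i$. The errors are martingale differences plus terms $O(w)$, so their average is $O(w)$ in $L^2$. At a regular boundary, all the estimated values equal $|X_{k,i+1}|/\sqrt P$ by~\eqref{eq:chart}.

For the phase, compare the second components obtained from $[i-w,i]$ and $[i,i+w]$. The oscillator phases are continuous, so $Z_k(i^+)/Z_k(i^-)=X_{k,i+1}/X_{k,i}$. At a regular boundary, and given $X_{k,i}$, we thus obtain the phase of $X_{k,i+1}$ with $L^2$ error $O(\sqrt w)$.

The normalized amplitude and the phase have bounded range and finite differential entropy. Applying the Gaussian entropy bound to the two errors gives
\begin{equation}
I(X_{k,i+1};Y^{(L)},\Lambda\,|\,X_{k,i})\ge(1-3a)\left(\log\frac1w+\frac12\log\frac1w\right)-O(1).
\end{equation}
Removing $\Lambda$ costs $O(1)$. The symbols are independent, so by the chain rule these bounds add over $i$ and $k$. We use~\eqref{eq:window}, and let $M\to\infty$, $P\to\infty$ and $a\to0$ in this order.

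\begin{theorem}\label{thm:lower}
Consider the model of Sec.~\ref{Sec:system}. Let $\alpha>0$, and let $n\ge1$ be a power of two that satisfies one of the conditions~\eqref{eq:conditions}. For almost every $H$, and for every $H$ with nonzero entries if $N=1$,
\begin{equation}\label{eq:lower}
\lo(\alpha)\ge\min(2\alpha,1)\,\frac{3K}{4n}.
\end{equation}
Independent inputs, uniform on a disc, give an information rate with at least this pre-log.
\end{theorem}

\section{Discussion}\label{Sec:discussion}

In this section $H$ is as in Theorem~\ref{thm:lower}. The limit in the SNR is always taken before any limit in $K$ or $N$.

For $K\le N$ and $\alpha\ge1/2$, the two theorems with $n=1$ give $\lo(\alpha)=\up=3K/4$. For $K=N=1$ this agrees with the single-antenna results in~\cite{BKlower,BR17}.

Next let $K=\lfloor N^\beta\rfloor$, where $n/2<\beta<n$ and $n=2^\ell\ge2$. For large $N$, condition (i) in~\eqref{eq:conditions} holds and $D(n/2)=O(N^{n/2})=o(K)$. The leading terms of~\eqref{eq:upper} and~\eqref{eq:lower} then coincide. Thus, for $\alpha\ge1/2$,
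\begin{equation}\label{eq:staircase}
\lim_{N\to\infty}\frac{\lo(\alpha)}K=\lim_{N\to\infty}\frac{\up}K=\frac34\,2^{-\ell},
\qquad 2^{\ell-1}<\beta<2^\ell,\quad \ell\ge1.
\end{equation}
Cooperation among the transmitters does not change this limit, and neither does sampling faster than $\sqrt{\SNR}$. On every step, the scheme of Sec.~\ref{Sec:lower} carries two thirds of the pre-log in the amplitudes and one third in the phases.

For arbitrary $K$ and $N$, let $m$ be the least positive integer with $D(m)\ge K$. In Theorem~\ref{thm:lower}, take the least power of two $n\ge4(m+1)$. It satisfies condition (ii), and $n\le16m$. In Theorem~\ref{thm:upper}, take $n/2<m\le n$ if $m\ge2$, and use $\up\le3K/4$ if $m=1$. This gives
\begin{equation}\label{eq:order}
\frac3{64}\min(2\alpha,1)\,\frac Km\ \le\ \lo(\alpha)\ \le\ \up\ \le\ \Big(c+\frac34\Big)\frac Km.
\end{equation}
For fixed $N$ and fixed $\alpha>0$, the pre-log is therefore of order $K^{1-1/(2N)}$. For one receive antenna it is of order $\sqrt K$.

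With ideal oscillators the matched filter is sufficient, and the pre-log is $\min(K,N)$ for every oversampling factor. Phase noise can thus increase the capacity. For example, take $N=16$ and $K=136$. Ideal oscillators give pre-log $16$, and the symbol-rate model of~\cite{YS} gives $8$. Theorem~\ref{thm:lower} with $n=2$ and $\alpha=1/2$ gives at least $51$. The reason is that each oscillator spreads its signal with a different random waveform. The receiver does not know these waveforms, but it can use their statistics.

The gain relies on the spectral tails of the Wiener model, and higher levels can be expected to require very high SNR. The constant $c$ produced by our proof is large, so~\eqref{eq:upper} is meant for large $K$. We have not determined the exact constant in~\eqref{eq:order} for fixed $N$, nor the limit in~\eqref{eq:staircase} at the edges $\beta=2,4,8,\dots$ The analysis does not cover unequal linewidths or bandlimited pulses.

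\section{Conclusions}\label{Sec:conclusion}

For rectangular pulses, equal nonzero linewidths, almost every channel matrix and at least $\sqrt{\SNR}$ samples per symbol, we have found the capacity pre-log with $K$ independent transmit oscillators and $N$ receive antennas up to an absolute constant factor. We have found its leading term exactly when $N\to\infty$ and $K=\lfloor N^\beta\rfloor$, for every $\beta\ge0$ other than $2,4,8,\dots$ The pre-log is governed by the polynomial degree needed to separate the $K$ transmitters, and it grows without bound in $K$ even for one receive antenna.

\appendices

\section{Avoiding common zeros}\label{app:zeros}

Let $f_1,\dots,f_n$ be real trigonometric polynomials on $\mathbb R^n$, $n\le K$, whose degrees do not exceed a fixed bound. Suppose that $\max|f_i|=1$ and that $f_i$ does not depend on $\theta_i$. Let $\theta_t=\varphi+B_t$ with $\varphi$ uniform. We show that
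\begin{equation}\label{eq:zeros}
\Pr\Big(\min_{t\le\gamma^2}\max_i|f_i(\theta_t)|<\tau\Big)\to0\qquad\text{as }\tau\to0,
\end{equation}
uniformly over all such families.

Fix one family. Its common zero set is real analytic, so it is a countable union of smooth submanifolds. A submanifold of dimension at least $n-1$ projects, along some coordinate axis $i$, onto a set with nonempty interior. This would force $f_i\equiv0$. Hence all the submanifolds have codimension at least two; for $n=1$ the zero set is empty. A Wiener process almost surely misses such submanifolds at positive times, and $\varphi$ misses them too. By continuity of the path,~\eqref{eq:zeros} holds for this family.

Suppose that the convergence is not uniform. Then there are families and thresholds $\tau\to0$ for which the probability stays above a positive number. The families form a compact set, so a subsequence converges uniformly to a family of the same kind. Along this subsequence, each event is contained in the event for the limit family with threshold $\tau+o(1)$. This contradicts~\eqref{eq:zeros} for the limit family.

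\section{Smoothing an It\^o process}\label{app:smooth}

Fix $a>0$ and $a'\ge0$. Let $U$ be an It\^o process in $\mathbb R^n$, $n\le K$, on $[0,\gamma^2]$, with $U_0=0$. Suppose that its drift has norm at most $a'\omega$ and its diffusion coefficient has norm at most $\sigma\omega$. Let $\sigma\to0$, and assume that
\[
w=\sigma^2\log^2(1/\sigma)\le s.
\]
We construct an adapted, absolutely continuous $\bar U$ with $\bar U_0=0$ and with derivative at most $(3a'+a)\omega$ in norm, such that with probability $1-o(1)$
\begin{equation}\label{eq:smooth}
|U_t-\bar U_t|\le(3a'+a)\,w\,\omega(t)\qquad\text{for all }t.
\end{equation}

Put $U_t=0$ for $t<0$. Since $w\le s$, the weight $\omega$ changes by a factor less than $3$ over a time $w$. On $[iw,(i+2)w]$, each coordinate of the martingale part of $U$ has quadratic variation at most $2w\sigma^2\omega(iw)^2$. Apply the exponential martingale inequality on each of these $O(1/w)$ intervals. Outside an event of probability
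\[
O\big(w^{-1}\exp(-c'a^2w/\sigma^2)\big)=o(1),
\]
where $c'>0$ depends only on $K$, we obtain
\begin{equation}\label{eq:increments}
|U_t-U_{t'}|\le(3a'+a)\,w\,\omega(t)\qquad\text{whenever }t-w\le t'\le t.
\end{equation}
Define $\bar U$ as the integral of $(U_t-U_{t-w})/w$, after clipping this vector to norm $(3a'+a)\omega(t)$. On the event~\eqref{eq:increments} no clipping occurs. Then $\bar U_t$ is the average of $U$ over $[t-w,t]$, and~\eqref{eq:smooth} follows.

\end{document}
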